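\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sign}{\operatorname{sign}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Separating network effects from time-varying latent heterogeneity in continuous-time dynamic network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

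\begin{abstract}
Cox-type dynamic network models are studied in which the intensity of each pair is multiplied by its own unknown function of time. These latent factors are exogenous and bounded away from zero and infinity, the covariates are bounded local functions of the event counts, and one network with $l$ candidate pairs is observed over a fixed period. Without any smoothness of the latent factors, a contrast of the smooth parameter function can be estimated at rate $1/\log l$ if it governs the order of two events at a positive fraction of the pairs. For $\beta$-H\"older factors, $0<\beta\le1$, the rate is $l^{-2\beta/(5\beta+1)}$. Neither rate can be improved over this class of models. When links are only added, we determine exactly when the network has the law of conditionally independent links with $\beta$-H\"older intensities. For a constant triadic closure effect this happens if and only if $\beta\le1/(2r+1)$, where $r$ is the largest possible number of common neighbors of a candidate pair.
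\end{abstract}

\section{Introduction}
This paper asks what time-stamped network data can reveal about network effects when every pair of actors is also driven by forces that nobody has recorded. The data may be interactions, such as messages or bike rides, or the times at which links appear and disappear. Krei{\ss}, Mammen and Polonik \cite{KMP19} describe both kinds by counting processes with intensities $\exp(\theta(t)^TX_{ij}(t))$, and they estimate the function $\theta$ from one large sparse network. In their bike share data, the number of common neighbors of two stations has a significantly positive coefficient at all times. Such a finding has two readings. Events may cause further events nearby. Or neighboring pairs may be exposed to the same unrecorded circumstances, such as road works or a festival. A fixed effect for each pair does not settle the matter, because circumstances change over time.

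We therefore give each pair its own unknown function of time. The problem then looks hopeless, since a pair produces only a few events. There is, however, something that bounded latent factors cannot do. They can make one of two events tend to come first at any given time scale, but they cannot do so at all scales at once. A network effect does exactly this, provided that it is sensitive to the order of the two events. We turn this observation into an estimator. For growing networks we also prove a converse: an effect that is insensitive to order can be imitated perfectly by latent factors, and we find how rough these factors have to be.

\subsection{Literature Review and Related Work}
Counting process models for interactions were developed by Butts \cite{Butts} and by Perry and Wolfe \cite{PW}. Time-varying parameters and asymptotics in the size of the network are treated in \cite{KMP19}, and tests in \cite{K21,KMP24}. These works contain no latent factor at the level of pairs. That heterogeneity can pass for contagion has been known since Feller \cite{Feller}; see \cite{ST} for networks and \cite{JW} for spurious triadic effects in event data.

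Two kinds of correction come closest to our setting. Chen, Qu, Xu, Yan and Zhou \cite{CQXYZ} add time-varying sender and receiver effects to the model of \cite{KMP19}. These effects belong to nodes and are twice differentiable, the covariates are external, and the number of events per node diverges. In discrete time, Dano, Graham and Sbai Sassi \cite{DGS} and Gao and Niu \cite{GN} allow unrestricted effects for pairs, but require them to be constant in time. Our restriction to events with a quiet neighborhood is similar in spirit to the conditioning in \cite{DGS}.

Comparing the two orders of a pair of events is an old idea, known in epidemiology as sequence symmetry analysis \cite{Hallas}. The closest use of it is due to Mossel and Sridhar \cite{MS}. They recover the dependency graph of a Hawkes process from the order of nearly simultaneous events, assuming Lipschitz log-baselines and a growing observation period. They observe that mutual excitations can cancel in the comparison of two orders. They name the estimation of effect sizes and the removal of smoothness as open tasks for their model. We carry out the corresponding tasks in the Cox-type model.

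Several other ideas are borrowed. The fact that bounded factors cannot favor one order at all scales is a form of the unboundedness of triangular truncation \cite{KP}. The criterion for a potential in Section \ref{sec:growth} is the four-cycle criterion for potential games \cite{MoS}. Biases that are products of two approximation errors, and mixture lower bounds that match them, are familiar from \cite{RTLV}. Latent variable representations of static Ising models are classical, see \cite{Marsman}. Our Lemma \ref{lem:key} is modeled on the L\'evy--Ciesielski construction of Brownian motion.

\subsection{Our Work}
Let $E_n$ be a finite set of event types, usually the candidate pairs among $n$ actors, and let $l_n:=|E_n|\to\infty$. We observe on $[0,1]$ a multivariate counting process $N=(N_e)_{e\in E_n}$ with $N(0)=0$ and intensities
\begin{equation}\label{eq:model}
\lambda_e(t)=\alpha_e(t)\,C_e(N(t-))\exp\big(\theta(t)^TX_e(N(t-))\big).
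\end{equation}
The indicators $C_e\in\{0,1\}$ and the bounded covariates $X_e\in\IR^q$ are known local functions of the counts. They may depend on $n$. The parameter function $\theta$ is twice continuously differentiable. The latent factors $\alpha_e$ are unknown, bounded away from zero and infinity, and H\"older continuous of order $\beta\in[0,1]$. Here $\beta=0$ means that they are merely measurable. We write $P_{\theta,\alpha}$ for the law of $N$.

Exchanging two consecutive events changes the sum of their covariates by a vector $c$, which we call a curl. Theorem \ref{thm:est} shows that if $c$ occurs at a positive fraction of the types, then $c^T\theta(t_0)$ has a closed-form estimator with rate
\begin{equation}\label{eq:rate}
r_n(0):=\frac1{\log l_n},\qquad r_n(\beta):=l_n^{-2\beta/(5\beta+1)}\quad(0<\beta\le1).
\end{equation}
For $\beta>0$ it also yields confidence intervals. No exchangeability or mixing condition is imposed. Theorem \ref{thm:lower} gives a model in the class for which these rates are optimal.

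For networks in which links are only added, Theorem \ref{thm:latent} gives a necessary and sufficient condition for $P_{\theta,\alpha}$ to be a mixture of laws with $\theta=0$ and $\beta$-H\"older factors. The parameter must be orthogonal to all curls, and $\beta d\le1$, where $d$ is the degree of an explicit polynomial. The two laws are then equal for every $n$. Theorem \ref{thm:test} gives consistent tests above this threshold.

Section \ref{sec:model} contains the estimator, the assumptions and the results. Section \ref{sec:appl} applies them to common covariates. The proofs are in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Dynamic network models with latent factors}\label{sec:model}
\subsection{Squares and curls}
Model \eqref{eq:model} covers three situations. In the \emph{event counting model}, $C_e\equiv1$, and covariates may be computed from the aggregated network $Z_e=\Ind(N_e\ge1)$. In the \emph{link-based model}, every pair has one type for addition and one for deletion, and the indicators make the two alternate. In the \emph{growth model}, $C_e(x)=\Ind(x_e=0)$, so that a link is added at most once and $N(t)$ is the network itself. Bounded exogenous covariates and their coefficients can be absorbed into $\alpha$.

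Call an event of type $e$ permitted in state $x$ if $C_e(x)=1$. Call $x$ reachable if it can be built from $0$ by permitted events. Let $1_e$ denote a unit vector. A \emph{square} is a triple $(e,f,x)$ with $e\ne f$ and $x$ reachable, such that both orders of $e$ and $f$ are permitted:
$$C_e(x)=C_f(x+1_e)=C_f(x)=C_e(x+1_f)=1.$$
Its \emph{curl} is
\begin{equation}\label{eq:curl}
c(e,f,x):=X_e(x)+X_f(x+1_e)-X_f(x)-X_e(x+1_f).
\end{equation}
If the latent factors were continuous and both events happened very close to time $t$, the odds that $e$ came first would be about $\exp(c^T\theta(t))$.

\subsection{Estimation from the order of events}\label{sec:estimator}
Fix $t_0\in(0,1)$, a vector $c\neq0$ and a bandwidth $h$. Put $t_\pm:=t_0\pm h/2$ and $I:=(t_-,t_+]$. Let $B_e\ni e$ be a set of types such that $C_e$ and $X_e$ depend only on the counts in $B_e$. Two distinct types are \emph{neighbors} if some $B_g$ contains both. We call $(e,f)$ a \emph{doublet} if
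\begin{enumerate}
\item $(e,f,N(t_-))$ is a square with curl $c$,
\item $e$ and $f$ have exactly one event each in $I$,
\item no other neighbor of $e$ or $f$ has an event in $I$.
\end{enumerate}
Let $m$ be the number of doublets. Write the event times of $e$ and $f$ in the $i$-th doublet as $t_-+hu_i$ and $t_-+hv_i$, with $u_i,v_i\in(0,1]$.

For $j\ge1$, cut $(0,1]$ into windows of length $3^{-j}$, and cut every window $W$ into consecutive thirds $W_1,W_2,W_3$. Define
$$\phi_j(u,v):=3^j\sum_W\sum_{k,k'=1}^3 s_{kk'}\Ind(u\in W_k,\,v\in W_{k'}),\qquad
(s_{kk'}):=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
The rows and columns of this matrix sum to zero, which suppresses the latent factors. The entries above the diagonal do not sum to zero, which retains the information on order. For a finite set $\cJ$ of levels let $\phi:=|\cJ|^{-1}\sum_{j\in\cJ}\phi_j$.

With $w(v):=(1,v-\frac12)^T$ and $\zeta(v):=(\Ind(v\le\frac13),\Ind(v>\frac23))^T$, put
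\begin{align*}
\psi_i(\eta)&:=\phi(u_i,v_i)\,\zeta(v_i)\big[\Ind(u_i<v_i)+\eta^Tw(v_i)\Ind(u_i>v_i)\big],\qquad\eta\in\IR^2,\\
\hat A&:=-\frac1m\sum_{i=1}^m\phi(u_i,v_i)\Ind(u_i>v_i)\,\zeta(v_i)w(v_i)^T.
\end{align*}
Let $\hat\eta$ solve the two linear equations $\sum_i\psi_i(\eta)=0$. This is a local linear fit of the odds. The estimator of $c^T\theta(t_0)$ and its squared standard error are
\begin{equation}\label{eq:estimator}
\hat\theta_c(t_0):=\log\hat\eta_1,\qquad
\hat s^2:=\frac1{(m\hat\eta_1)^2}\sum_{i=1}^m\big[(1,0)\hat A^{-1}\psi_i(\hat\eta)\big]^2.
\end{equation}
They are set to $0$ and $1$ if these expressions are undefined.

\subsection{Assumptions}
The constants $D,M,L,R$ below are positive and do not depend on $n$.

{\bf (A1) Locality}\\
{\em Every $B_e$ has at most $D$ elements, every type lies in at most $D$ of these sets, and $\|X_e\|\le D$.}

This holds for degrees, common neighbors and reciprocity if each actor has a bounded number of candidate partners. The effects need not be weak, and the network need not split into independent parts.

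{\bf (A2) Smoothness of the parameter}\\
{\em $\theta$ belongs to the set $\Theta$ of twice continuously differentiable functions on $[0,1]$ with $\|\theta\|,\|\theta'\|,\|\theta''\|\le M$.}

{\bf (A3) Latent factors}\\
{\em For some $\beta\in[0,1]$, $\alpha$ belongs to the set $\cA_\beta(L)$ of families of measurable functions with $|\log\alpha_e|\le L$ and, if $\beta>0$, with $|\log\alpha_e(s)-\log\alpha_e(t)|\le L|s-t|^\beta$ for all $e,s,t$.}

Nothing links the factors of different pairs. Our results are uniform in $\alpha$. They therefore cover random factors with any joint law on $\cA_\beta(L)$, as long as \eqref{eq:model} holds given the whole path of $\alpha$. This is what we mean by exogenous: the factors do not react to the events.

{\bf (A4) Frequency of the curl}\\
{\em There are at least $l_n/R$ squares $(e,f,x)$ with curl $c\ne0$ and $\sum_gx_g\le R$ whose sets $\{e,f\}\cup\{g:x_g>0\}$ are pairwise disjoint.}

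This condition concerns only the known functions $C_e$ and $X_e$. We verify it for examples in Section \ref{sec:appl}.

\subsection{The main asymptotic result}
When $\cJ=\{j\}$, we write $\delta:=3^{-j}h$ for the length of a window in real time.

\begin{theorem}\label{thm:est}
Suppose that (A1)--(A4) hold and let $t_0\in(0,1)$. The following statements hold uniformly over $\theta\in\Theta$ and $\alpha\in\cA_\beta(L)$.

(i) If $\beta=0$, take $h=l_n^{-1/5}$ and $\cJ=\{1,\dots,J\}$ with $J=\lceil\frac12\log_3l_n\rceil$. If $\beta>0$, take $h=l_n^{-\beta/(5\beta+1)}$ and $\cJ=\{j\}$ with $\delta\asymp l_n^{-1/(5\beta+1)}$. Then
$$\hat\theta_c(t_0)-c^T\theta(t_0)=O_P(r_n(\beta)).$$

(ii) If $\beta>0$, $\cJ=\{j\}$, $h\to0$, $l_nh\delta\to\infty$ and $l_nh\delta(h^4+\delta^{4\beta})\to0$, then
$$\frac{\hat\theta_c(t_0)-c^T\theta(t_0)}{\hat s}\overset{\mathcal D}{\to}N(0,1).$$
\end{theorem}

If the curls satisfying (A4) span $\IR^q$, the whole vector $\theta(t_0)$ is estimated at rate $r_n(\beta)$. For Lipschitz factors this rate is $l_n^{-1/3}$, compared with $l_n^{-2/5}$ in \cite{KMP19}, where there are no latent factors. The loss is unavoidable in general.

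\begin{theorem}\label{thm:lower}
Consider the growth model on $l_n/2$ disjoint directed paths $i\to j\to k$, with the in-degree of the sender as the only covariate. It satisfies (A1) and (A4) with $c=1$. For every $\beta\in[0,1]$ and $t_0\in(0,1)$ there is $\kappa>0$ such that, for all large $n$ and every estimator $\tilde\theta$,
$$\sup_{\theta\in\Theta,\ \alpha\in\cA_\beta(L)}P_{\theta,\alpha}\big(|\tilde\theta-\theta(t_0)|\ge\kappa r_n(\beta)\big)\ge\frac14.$$
\end{theorem}

\subsection{Direct modeling of growing networks}\label{sec:growth}
We now turn to effects that no curl detects. Consider the growth model. Under $P_{0,\alpha}$ all links are independent. We call a law \emph{$\beta$-latent with bound $L'$} if it equals $\IE P_{0,\alpha'}$ for some random $\alpha'$ with paths in $\cA_\beta(L')$. Such a law is fully explained by heterogeneity.

Say that $\theta$ is \emph{of potential type} if $c^T\theta(t)=0$ for all curls $c$ and all $t$. Any two orders of adding a set of links differ by exchanges of consecutive links. Hence $\theta$ is of potential type if and only if there is a function $H$ on $[0,1]\times\{0,1\}^{E_n}$ with $H(t,0)=0$ and
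\begin{equation}\label{eq:potential}
\theta(t)^TX_e(z)=H(t,z+1_e)-H(t,z)\qquad\text{whenever }z_e=0.
\end{equation}
This always holds if the covariates are the change statistics of an exponential random graph model. For $\theta$ of potential type, expand
\begin{equation}\label{eq:Gamma}
\partial_tH(t,z)+\sum_e\alpha_e(t)(1-z_e)\exp\big(\theta(t)^TX_e(z)\big)=\sum_{S\subseteq E_n}\Gamma_S(t)\prod_{e\in S}z_e
\end{equation}
as a multilinear polynomial on $\{0,1\}^{E_n}$. Let $d$ be the largest $|S|$ for which $\Gamma_S$ is not identically zero.

\begin{theorem}\label{thm:latent}
Consider the growth model under (A1)--(A3), for any fixed $n$. The law $P_{\theta,\alpha}$ is $\beta$-latent with some finite bound if and only if
$$\theta\text{ is of potential type}\qquad\text{and}\qquad\beta d\le1.$$
In that case the bound can be chosen to depend only on $D$, $M$ and $L$.
\end{theorem}

For $\beta=0$ the second condition is void. Thus bounded heterogeneity can imitate precisely the effects of potential type, however strong they are and however large the network is. Above the threshold $1/d$, the difference can be detected from a single network if it is present at many places.

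\begin{theorem}\label{thm:test}
Consider the growth model under (A1). Let $\beta\in(0,1]$, $\kappa>0$, $t_0\in(0,1)$, and let $k>1/\beta$ be an integer. Let $\cS_n$ be a known family of sets of $k$ links, each contained in some $B_e$, with $|\cS_n|\to\infty$. Consider the hypothesis $\theta=0$, $\alpha\in\cA_\beta(L)$. Let the alternative consist of all $\theta\in\Theta$ of potential type and $\alpha\in\cA_\beta(L)$ for which
$$\min_{S\in\cS_n}\Gamma_S(t_0)\ge\kappa\qquad\text{or}\qquad\max_{S\in\cS_n}\Gamma_S(t_0)\le-\kappa.$$
Then there are tests whose two error probabilities tend to zero uniformly.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lower} concerns one model, and particular covariates may allow faster rates. Theorem \ref{thm:latent} compares $\theta$ with the absence of all effects. It does not say when two nonzero parameters are equivalent, and it does not cover repeated events. Covariates that depend on the ages of past events, which \cite{KMP19} allows, are outside model \eqref{eq:model}.
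\end{remark}

\section{Application to common network covariates}\label{sec:appl}
The two structural covariates in the bike share analysis of \cite{KMP19} are the number of common neighbors of a pair and the larger of its two degrees. We compute both from the current network $Z$. Let the candidate pairs form an undirected graph of bounded degree, so that (A1) holds. In the first two examples, suppose that this graph has at least a constant multiple of $l_n$ triangles. A fixed fraction of them can then be chosen edge-disjoint, which gives (A4) for the curls below. We write $e,f,g$ for the sides of a triangle.

{\sc Event counting.} In the state $x=1_e+1_g$, a further event on $e$ leaves $Z$ unchanged. An event on $f$ gives $e$ a common neighbor and leaves its larger degree at two. Hence $c(f,e,x)=(1,0)^T$. In the state $x=1_e$ we get $c(f,e,x)=(0,1)^T$ in the same way. So both coefficients are estimated at rate $r_n(\beta)$, even for $\beta=0$. This uses the restriction, built into the model, that a covariate acts on first and on repeated events alike.

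{\sc Addition and deletion.} Let the number of common neighbors be the only covariate, with coefficient $\theta^+$ for additions and $\theta^-$ for deletions. Suppose that only $f$ and $g$ are present. The square formed by adding $e$ and deleting $f$ has curl $(1,1)^T$. So $\theta^+(t_0)+\theta^-(t_0)$ is estimated at rate $r_n(\beta)$.

{\sc Growth.} Here the number of common neighbors is the change statistic of the number of triangles, and its curls vanish.

\begin{corollary}\label{cor:triadic}
Consider the growth model on a candidate graph of bounded degree, with the number of common neighbors as the only covariate, a constant $\theta\ne0$ and $\alpha\in\cA_\beta(L)$. Let $r\ge1$ be the largest number of candidate triangles that contain one link. Then $P_{\theta,\alpha}$ is $\beta$-latent if and only if $\beta\le1/(2r+1)$, and the bound need not depend on $n$. If $r$ is fixed, $\beta>1/(2r+1)$, and the number of links lying in $r$ triangles tends to infinity, then there is a consistent test against $\theta=0$.
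\end{corollary}
\begin{proof}
We have $\partial_tH=0$. Let $B_e$ consist of $e$ and the other sides of the triangles on $e$. The term of $e$ in \eqref{eq:Gamma} is $\alpha_e(t)(1-z_e)\prod(1+(\exp\theta-1)z_fz_g)$, with one factor for each such triangle. Its degree is $|B_e|\le2r+1$. If $S=B_e$ has $2r+1$ elements, then
$$\Gamma_S(t)=-(\exp\theta-1)^r\sum_{e':\,B_{e'}=S}\alpha_{e'}(t).$$
These coefficients have a common sign and are bounded away from zero. Apply Theorems \ref{thm:latent} and \ref{thm:test}.
\end{proof}

For edge-disjoint triangles the threshold is $1/3$. For a constant reciprocity effect, $X_{ij}(z)=z_{ji}$, the same computation gives $1/2$.

With common neighbors as the only covariate, the first events of the pairs in the event counting model follow the growth model. So under bounded heterogeneity, triadic closure can be estimated consistently from the full stream of interactions. Once the stream is reduced to the times at which links first appear, no procedure can tell triadic closure from its absence, provided the bound on the latent factors is a large enough constant.

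\section{Proof of Theorems \ref{thm:est} and \ref{thm:lower}}\label{sec:proof1}
Throughout, $K$ and the constants in $O(\cdot)$ depend only on $D,M,L,R,\beta$ and $t_0$, and they may change from line to line. There are constants $0<\lambda_*<\lambda^*$ such that every nonzero intensity lies in $[\lambda_*,\lambda^*]$. Put $\gamma(v):=\exp(c^T\theta(t_-+hv))$.

\begin{lemma}\label{lem:count}
Assume (A1)--(A4), $h\to0$ and $l_nh^2\to\infty$. Then $\IE m\le Kl_nh^2$ and $\IP(m\ge l_nh^2/K)\to1$.
\end{lemma}
\begin{proof}
Construct $N$ from independent unit rate Poisson processes on $[0,1]\times[0,\lambda^*]$, one for each type. A point $(t,y)$ of type $e$ produces an event if $y<\lambda_e(t)$. Since $c\ne0$, the types of a doublet are neighbors, and both need a point in $I$. This gives the first claim.

For a square from (A4), let $U$ consist of the types in $\{e,f\}\cup\{g:x_g>0\}$ and all their neighbors. By (A1) we can select $l_n/K$ squares with disjoint sets $U$. For each, consider the event that up to time $t_+$ the types in $U$ have only the following points, all of height below $\lambda_*$. There are $\sum_gx_g$ points in $(0,t_0/2)$, whose types follow a fixed permitted path from $0$ to $x$, and there is one point in $I$ for each of $e$ and $f$. On this event all these points produce events, and $(e,f)$ is a doublet. The events are independent and have probability at least $h^2/K$. Chebyshev's inequality completes the proof.
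\end{proof}

Let $\cG$ be generated by the history up to $t_-$, the list of doublets, and the paths on $I$ of all types that belong to no doublet.

\begin{lemma}\label{lem:cond}
Assume (A1)--(A3) and $I\subseteq[0,1]$. Given $\cG$, the pairs $(u_i,v_i)$ are independent, with densities
\begin{equation}\label{eq:cond}
p_i(u,v)=a_i(u)\,b_i(v)\,\gamma(v)^{\Ind(u<v)}\exp G_i(u\vee v).
\end{equation}
Here $1/K\le a_i,b_i\le K$ and $\sup|G_i|+\Lip(G_i)\le Kh$. If $\beta>0$, then $a_i$ and $b_i$ are $\beta$-H\"older with constant $Kh^\beta$.
\end{lemma}
\begin{proof}
Given the history up to $t_-$, the likelihood on $I$ is a product over the types $g$. The factor of $g$ is $\exp(-\int_I\lambda_g)$ times the product of $\lambda_g$ over the events of $g$; see \cite[Section II.7]{ABGK}. It involves only the paths of the types in $B_g$. Distinct doublets are disjoint. If $B_g$ meets a doublet $(e,f)$, then no type in $B_g\setminus\{e,f\}$ has an event in $I$. So each factor involves at most one doublet. Moreover, the list of doublets depends only on $N(t_-)$ and $N(t_+)$, and it does not constrain the $(u_i,v_i)$. This proves conditional independence.

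Consider a doublet $(e,f)$ with event times $s$ and $t$. Let $x=N(t_-)$ and $y=X_e(x+1_f)-X_e(x)$. By \eqref{eq:curl}, the product of the intensities at the two events is
$$\alpha_e(s)\alpha_f(t)\exp\big(\theta(s)^TX_e(x)+\theta(t)^TX_f(x)+\theta(s\vee t)^Ty+\Ind(s<t)\,c^T\theta(t)\big).$$
For $\tau\in I$, the sum of $\lambda_g(\tau)$ over all $g$ with $B_g\cap\{e,f\}\ne\emptyset$ has the form
$$Q_0(\tau)+\Ind(s<\tau)Q_1(\tau)+\Ind(t<\tau)Q_2(\tau)+\Ind(s\vee t<\tau)Q_3(\tau),$$
with $\cG$-measurable functions bounded by $K$. Its integral over $I$ is a sum of $K$-Lipschitz functions of $s$, of $t$ and of $s\vee t$. Collect the terms, rescale time, and move constants into $a_i$ so that $G_i(0)=0$. This gives \eqref{eq:cond}.
\end{proof}

Let $\Pi_ja$ be the function obtained by averaging $a$ over each window of level $j$, and let $\Delta_j:=\Pi_{j+1}-\Pi_j$. These are martingale differences, so
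\begin{equation}\label{eq:bessel}
\sum_j\|\Delta_ja\|_2^2\le\|a\|_2^2.
\end{equation}
This inequality takes the place of smoothness when $\beta=0$. Let $\osc_ja$ be the largest oscillation of $a$ on a window of level $j$. Note that $\iint|\phi_j|=\frac23$ and $\iint\phi_j^2=\frac23\,3^j$.

\begin{lemma}\label{lem:kernel}
Let $|a|,|b|\le K$ and $\sup|G|+\Lip(G)\le Kh$, with $h\le1$. Let $\zeta_0$ be constant on each third of $(0,1]$, with $|\zeta_0|\le1$. Then the following holds for all $j\ge1$.

(a) The integral $\iint a(u)b(v)\zeta_0(v)\exp(G(u\vee v))\phi_j(u,v)\,du\,dv$ is
$$O\big(\|\Delta_ja\|_2\|\Delta_jb\|_2+h3^{-j}(\osc_ja+\osc_jb)\big).$$

(b) Both $\iint_{u<v}a(u)b(v)\phi_j$ and $-\iint_{u>v}a(u)b(v)\phi_j$ equal
$$\frac19\int(\Pi_ja)\,b+O\big(\|\Delta_ja\|_2+\|\Delta_jb\|_2\big).$$
\end{lemma}
\begin{proof}
Fix a window $W$. Let $\bar a,\bar b$ be the averages over $W$, and $\bar a_k,\bar b_k$ those over $W_k$. Since the rows and columns of $(s_{kk'})$ sum to zero,
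$$\iint_{W\times W}a(u)b(v)\phi_j=\frac{3^{-j}}9\sum_{k,k'}s_{kk'}(\bar a_k-\bar a)(\bar b_{k'}-\bar b)=O\big(\|\Delta_ja\|_{L^2(W)}\|\Delta_jb\|_{L^2(W)}\big).$$
On $W\times W$, the function $\zeta_0(v)\exp G(u\vee v)$ is a bounded constant plus a symmetric remainder of size $O(h3^{-j})$. The constants give the first term in (a), by the Cauchy--Schwarz inequality over the windows. Because $\phi_j$ is antisymmetric, in the integral with the remainder we may replace $a(u)b(v)$ by $\frac12[a(u)b(v)-a(v)b(u)]$. This is $O(\osc_ja+\osc_jb)$, which proves (a).

The contributions of $W$ to the two expressions in (b) are
$$\frac{3^{-j}}9(\bar a_1\bar b_2+\bar a_2\bar b_3-\bar a_1\bar b_3)\qquad\text{and}\qquad\frac{3^{-j}}9(\bar a_2\bar b_1+\bar a_3\bar b_2-\bar a_3\bar b_1).$$
Replacing $\bar a_k,\bar b_k$ by $\bar a,\bar b$ and summing over $W$ gives the main term. The error is $O(\|\Delta_ja\|_1+\|\Delta_jb\|_1)$.
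\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The argument applies to any sequence of parameters $(\theta,\alpha)$, which gives uniformity. Lemma \ref{lem:count} applies in all cases. Let $\eta^*:=(\gamma(\frac12),\gamma'(\frac12))^T$. Then $\log\eta_1^*=c^T\theta(t_0)$ and $\gamma(v)=w(v)^T\eta^*+O(h^2)$. If $\hat A$ is invertible, then
\begin{equation}\label{eq:linear}
\hat\eta-\eta^*=\hat A^{-1}\frac1m\sum_{i=1}^m\psi_i(\eta^*).
\end{equation}

{\sc Bias.} For $u\ne v$ we have $\gamma(v)^{\Ind(u<v)}[\Ind(u<v)+\gamma(v)\Ind(u>v)]=\gamma(v)$. So the weight in $\psi_i$ removes the jump of $p_i$ on the diagonal, and
$$\IE(\psi_i(\eta^*)\,|\,\cG)=\iint a_i(u)\,b_i(v)\gamma(v)\,\zeta(v)\exp(G_i(u\vee v))\,\phi(u,v)\,du\,dv+O(h^2).$$
Apply Lemma \ref{lem:kernel}(a) with $a=a_i$ and $b=b_i\gamma$. If $\beta>0$, both oscillations are $O(\delta^\beta)$, and $\delta^{1+\beta}\le\delta^{2\beta}$. If $\beta=0$, the bounds have a bounded sum over $j$, by \eqref{eq:bessel} and the Cauchy--Schwarz inequality. Thus
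\begin{equation}\label{eq:bias}
\IE(\psi_i(\eta^*)\,|\,\cG)=\begin{cases}O(h^2+\delta^{2\beta})&\text{if }\beta>0,\\ O(h^2+1/J)&\text{if }\beta=0.\end{cases}
\end{equation}

{\sc Variance.} The conditional second moments of $\psi_i(\eta^*)$ and of the summands of $\hat A$ are at most $K\iint\phi^2\le K3^{\max\cJ}$. By Lemmas \ref{lem:count} and \ref{lem:cond}, both averages differ from their conditional means by $O_P((3^{\max\cJ}/(l_nh^2))^{1/2})$. This is $O_P((l_nh\delta)^{-1/2})$ if $\beta>0$, and $O_P(l_n^{-1/20})$ if $\beta=0$.

{\sc The matrix.} The matrix $A:=\IE(\hat A\,|\,\cG)$ is bounded, and
$$A=-\frac1m\sum_i\iint_{u>v}a_i(u)b_i(v)\zeta(v)w(v)^T\phi(u,v)\,du\,dv+O(h).$$
Let $\beta=0$. By \eqref{eq:bessel}, $J^{-1}\sum_{j\le J}\|\Delta_ja\|_2\le J^{-1/2}\|a\|_2$ for every $a$. Lemma \ref{lem:kernel}(b), applied to each entry, therefore gives
$$A=\int p(v)\zeta(v)w(v)^Tdv+O(h+J^{-1/2}),\qquad p:=\frac1{9mJ}\sum_{i}\sum_{j\le J}(\Pi_ja_i)b_i\in[1/K,K].$$
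The rows of the integral are multiples of $w(\bar v_1)^T$ and $w(\bar v_2)^T$, with factors in $[1/K,K]$ and with $\bar v_1\le\frac13$, $\bar v_2\ge\frac23$. So its determinant is at least $1/K$.

Let $\beta>0$. Then $a_i(u)b_i(v)$ is within $O(h^\beta)$ of a constant in $[1/K,K]$. So $A$ is within $O(h^\beta)$ of such a constant times $-\iint_{u>v}\zeta w^T\phi_j$. By translation invariance, the latter matrix has rows $\frac1{27}(1,y)$ and $\frac1{27}(1,y+\frac23)$ for some bounded $y$.

In both cases $\|A^{-1}\|\le K$ for large $n$, and $\hat A^{-1}-A^{-1}=o_P(1)$. Part (i) now follows from \eqref{eq:linear} and \eqref{eq:bias}, because $\eta_1^*\ge1/K$ and because for $\beta>0$ each of $h^2$, $\delta^{2\beta}$ and $(l_nh\delta)^{-1/2}$ is of order $r_n(\beta)$.

{\sc Normality.} Under the conditions of (ii), the same bounds give $\hat\eta-\eta^*=o_P(1)$. Let $Y_i:=(1,0)A^{-1}\psi_i(\eta^*)$ and $V^2:=\sum_i\IE(Y_i^2\,|\,\cG)$. The first row of $A^{-1}$ has norm in $[1/K,K]$. Integrating over $u<v$ alone shows that $\IE(Y_i^2\,|\,\cG)\ge3^j/K$, and so $V^2\asymp m3^j$. We have $|Y_i|\le K3^j$, and $3^j/V=O_P((l_nh\delta)^{-1/2})=o_P(1)$. By \eqref{eq:bias},
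$$\frac1V\sum_i\|\IE(\psi_i(\eta^*)\,|\,\cG)\|=O_P\big((l_nh\delta)^{1/2}(h^2+\delta^{2\beta})\big)=o_P(1).$$
Lindeberg's theorem, applied conditionally on $\cG$, shows that $\sum_iY_i/V$ is asymptotically standard normal. Since $\sum_i\psi_i(\eta^*)=O_P(V)$, equation \eqref{eq:linear} gives $m(\hat\eta_1-\eta_1^*)=\sum_iY_i+o_P(V)$.

The conditional variance of $\sum_iY_i^2/V^2$ is at most $K3^{2j}/V^2$, so this ratio tends to one in probability. Replacing $(A,\eta^*)$ by $(\hat A,\hat\eta)$ changes $Y_i$ by at most $o_P(1)|\phi(u_i,v_i)|$, uniformly in $i$, and $\sum_i\phi(u_i,v_i)^2=O_P(V^2)$. Hence $m\hat\eta_1\hat s/V\to1$ in probability. Expanding the logarithm proves (ii).
\end{proof}

In the growth model, let $T_e$ be the time at which $e$ is added, with $T_e:=2$ if it is absent at time $1$. Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $2$.

\begin{lemma}\label{lem:mix}
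Suppose that $(T_e)$ has a $\nu^{\otimes E_n}$-density proportional to $\IE\prod_eF_e(t_e)$, where the random functions $F_e$ lie between two positive constants. Then its law is a mixture of the laws $P_{0,\alpha'}$ with
$$\alpha'_e(t)=F_e(t)\Big/\int_{[t,2]}F_e\,d\nu.$$
\end{lemma}
\begin{proof}
Divide each $F_e$ by $\int F_e\,d\nu$, and tilt the law of $(F_e)$ by $\prod_e\int F_e\,d\nu$. This writes the density as a mixture of products of probability densities. Their hazard rates are the $\alpha'_e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Each path consists of two links $e,f$ with $X_e=0$ and $X_f(z)=z_e$, so $c(e,f,0)=1$. We smooth the effect of $e$ on $f$ over a short time $\delta$. We show that the data cannot detect this, and that the smoothed law is $\beta$-latent.

If $\beta>0$, let $\delta=l_n^{-1/(5\beta+1)}$ and $h=\delta^\beta$. If $\beta=0$, let $\delta=1/l_n$ and $h=\frac12\min(t_0,1-t_0)$. Let $\varepsilon=\varepsilon_0r_n(\beta)$ with a small constant $\varepsilon_0$. For large $n$ we have $\delta\le h$ and $l_n\varepsilon^2h\delta\le\varepsilon_0^2$. Put $\omega(t):=\varepsilon\omega_0((t-t_0)/h)$, where $\omega_0$ is smooth, is supported in $[-1,1]$, and satisfies $0\le\omega_0\le\omega_0(0)=1$. For small $\varepsilon_0$, the function $\theta_1:=\log(1+\omega)$ lies in $\Theta$, and $\theta_1(t_0)\ge\varepsilon/2$.

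Let $P_0$ be the law of $(T_e,T_f)$ for $\theta=0$ and $\alpha\equiv1$. For $\Lambda:\IR\to[0,1]$, suppose that $e$ has hazard rate one and that, given $T_e=s$, the link $f$ has hazard rate $1+\omega(t)\Lambda(t-s)$. This law has the $P_0$-density
$$\rho_\Lambda(s,t)=\big(1+\omega(t)\Lambda(t-s)\big)\exp\Big(-\int_0^t\omega(\tau)\Lambda(\tau-s)\,d\tau\Big).$$
The function $\Lambda_0(x):=\Ind(\sin x>0)$ equals $\Ind(x>0)$ on $[-2,2]$. So it yields our model with parameter $\theta_1$ and $\alpha\equiv1$. Let $\Lambda_\delta$ be the convolution of $\Lambda_0$ with a fixed smooth density rescaled to have support in $[-\delta,\delta]$. Then
$$|\rho_{\Lambda_0}-\rho_{\Lambda_\delta}|(s,t)\le K\omega(t)\Ind(|t-s|\le\delta)+K\varepsilon\delta\,\Ind(|s-t_0|\le2h),$$
and $\rho_{\Lambda_\delta}\ge\frac12$. The $\chi^2$-divergence between the two laws is thus at most $K\varepsilon^2h\delta\le K\varepsilon_0^2/l_n$. For small $\varepsilon_0$, their $l_n/2$-fold products have total variation distance at most $\frac12$.

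For a complex function $a$ on $[0,1]\cup\{2\}$, let $\|a\|$ be its supremum norm plus, if $\beta>0$, its $\beta$-H\"older constant on $[0,1]$. Let $\|F\|_\pi$ be the infimum of $\sum_p\|a_p\|\|b_p\|$ over all series representations $F(s,t)=\sum_pa_p(s)b_p(t)$. Both norms are complete and submultiplicative. The $p$-th Fourier coefficient of $\Lambda_\delta$ is $O((1+|p|)^{-1}(1+\delta|p|)^{-3})$. We have $\|\exp(-\mathrm{i}p\,\cdot)\|\le K(1+|p|)^\beta$. The function $\omega(t)\exp(\mathrm{i}pt)$ and its integral from $0$ to $t$ both have norm at most
$$K\varepsilon\big(h^{-\beta}+(1+|p|)^\beta\big)\le K\varepsilon\delta^{-\beta}(1+\delta|p|).$$
Expanding $\Lambda_\delta$ in its Fourier series, we see that $\omega(t)\Lambda_\delta(t-s)$ and the exponent in $\rho_{\Lambda_\delta}$ have $\|\cdot\|_\pi$-norm at most
$$K\varepsilon\delta^{-\beta}\sum_{p\in\mathbb Z}(1+|p|)^{\beta-1}(1+\delta|p|)^{-2}\le
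\begin{cases}K\varepsilon\delta^{-2\beta}&\text{if }\beta>0,\\ K\varepsilon\log(1/\delta)&\text{if }\beta=0.\end{cases}$$
In both cases this is $K\varepsilon_0$. Hence $\|\rho_{\Lambda_\delta}-1\|_\pi\le K\varepsilon_0$.

Take real parts in a representation of $\rho_{\Lambda_\delta}-1$, choose a term with probability proportional to its size, and rescale it. This gives real random functions $a,b$ with $\|a\|,\|b\|\le K\sqrt{\varepsilon_0}$ such that, with an independent random sign $\sigma$,
$$\rho_{\Lambda_\delta}(s,t)=1+\IE\,a(s)b(t)=\IE\,(1+\sigma a(s))(1+\sigma b(t)).$$
By Lemma \ref{lem:mix}, the smoothed law is a mixture of laws $P_{0,\alpha'}$ with
$$\alpha'_e(t)=\frac{1+\sigma a(t)}{1+\sigma\int_{[t,2]}a(\tau)\exp(t-\tau\wedge1)\,d\nu(\tau)},$$
and likewise for $f$. For small $\varepsilon_0$ these factors satisfy (A3). Using independent copies on all paths, we obtain a mixture of laws with $\theta=0$ that is within total variation distance $\frac12$ of $P_{\theta_1,1}$. So, under one of these two laws, any estimator errs by at least $\theta_1(t_0)/2$ with probability at least $\frac14$. The theorem follows with $\kappa=\varepsilon_0/4$.
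\end{proof}

\section{Proof of Theorems \ref{thm:latent} and \ref{thm:test}}\label{sec:proof2}
We first show that an effect of potential type enters the likelihood only through maxima of event times. For $S\ne\emptyset$ write $t_S:=\max_{e\in S}t_e$, and put $\alpha_e(2):=1$.

\begin{lemma}\label{lem:gibbs}
Consider the growth model under (A1)--(A3), with $\theta$ of potential type. Then $(T_e)$ has a $\nu^{\otimes E_n}$-density proportional to
\begin{equation}\label{eq:gibbs}
\prod_e\alpha_e(t_e)\prod_{S\ne\emptyset}\exp G_S(t_S).
\end{equation}
Here $G_S(2)=0$, and $G_S$ is absolutely continuous on $[0,1]$ with derivative $\Gamma_S$. The functions $G_S$ and $\Gamma_S$ are bounded in terms of $D,M,L$, and they vanish unless $S$ is contained in some $B_e$. If $\beta>0$, then $\Gamma_S$ is $\beta$-H\"older with constant $K$.
\end{lemma}
\begin{proof}
Let $H_S(t)$ and $Q_S(t)$ be the coefficients of $\prod_{e\in S}z_e$ in $H(t,z)$ and in the total intensity, which is the sum over $e$ in \eqref{eq:Gamma}. Then $\Gamma_S=H_S'+Q_S$. By \eqref{eq:potential}, for any $e\in S$, the function $H_S$ is the coefficient of $\prod_{f\in S\setminus\{e\}}z_f$ in $\theta(t)^TX_e(z)$ restricted to $z_e=0$. Also, $Q_S$ receives contributions only from the at most $D$ links $e$ with $S\subseteq B_e$. This gives the claims on size, support and regularity.

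Almost surely, the likelihood is $\prod_e\alpha_e(T_e)$ times the exponential of
$$\sum_{S\ne\emptyset}\Ind(T_S\le1)\Big(H_S(T_S)-\int_{T_S}^1Q_S(t)\,dt\Big)-\int_0^1Q_\emptyset(t)\,dt.$$
Put $G_S(t):=H_S(t)-\int_t^1Q_S$ for $t\le1$.
\end{proof}

The next lemma replaces each factor in \eqref{eq:gibbs} by latent variables. It reaches the critical exponent $1/k$ without a logarithmic loss.

\begin{lemma}\label{lem:key}
Let $k\ge2$, and let $G:[0,1]\to\IR$ satisfy $G(1)=0$ and $\Lip(G)\le K_0$. There are random functions $\xi_1,\dots,\xi_k$ on $[0,1]$ such that
$$\exp G\big(\max_it_i\big)=\IE\exp\sum_{i=1}^k\xi_i(t_i)\qquad\text{for all }t\in[0,1]^k.$$
Their supremum norms and their H\"older constants of order $1/k$ are bounded by a constant that depends only on $k$ and $K_0$.
\end{lemma}
\begin{proof}
In this proof $K$ depends only on $k$ and $K_0$.

{\sc Expansion.} We use the Faber--Schauder system. At level $j\ge1$, the intervals $W$ are the dyadic intervals of length $2^{1-j}$. The function $\chi_{j,W}$ is the tent of height one over $W$. The signed measure $\mu_{j,W}$ has mass $1$ at the midpoint of $W$ and mass $-\frac12$ at each endpoint. At level $0$ there is only $W=[0,1]$, with $\chi_{0,W}(t)=1-t$ and with $\mu_{0,W}$ the unit mass at $0$. If $a(1)=0$, then $\sum_{j\le J}\sum_W\mu_{j,W}(a)\chi_{j,W}$ is the piecewise linear interpolant of $a$ with mesh $2^{-J}$.

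The function
$$F(t):=G\big(\max_it_i\big)=-\int_0^1G'(s)\prod_i\Ind(t_i\le s)\,ds$$
is continuous and vanishes if some $t_i=1$. Interpolating in each coordinate gives $F=\lim_J\sum_{\mathbf j\in\{0,\dots,J\}^k}F_{\mathbf j}$ uniformly. Here $F_{\mathbf j}$ is the linear combination of the products $\prod_i\chi_{j_i,W_i}(t_i)$ with coefficients
$$-\int_0^1G'(s)\prod_i\mu_{j_i,W_i}([0,s])\,ds.$$
Fix $\mathbf j$ and let $j^*:=\max_ij_i$. To simplify notation, suppose that $j_1=j^*$. Since $|\mu_{j,W}([0,s])|\le\Ind(s\in W)$, a coefficient vanishes unless all $W_i$ contain $W_1$. Let $W^{(i)}$ be the interval of level $j_i$ that contains $W$. Then
$$F_{\mathbf j}(t)=\sum_Wc_W\,\chi_{j_1,W}(t_1)\prod_{i\ge2}\chi_{j_i,W^{(i)}}(t_i),\qquad|c_W|\le2K_02^{-j^*}.$$

{\sc Amplitudes.} We distribute the factor $2^{-j^*}$ over the coordinates by
$$A_i(\mathbf j):=2^{-j_i/k}\prod_{p=1}^k2^{-(j^*-j_p)/k^2}\le1,\qquad\text{so that}\qquad\prod_iA_i(\mathbf j)=2^{-j^*}.$$
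The index $\mathbf j$ is determined by $j_i$ and the nonnegative differences $j^*-j_p$. Summing geometric series gives
\begin{equation}\label{eq:amplitudes}
\sum_{\mathbf j:\,j_i=j}A_i(\mathbf j)\le K2^{-j/k}.
\end{equation}

{\sc Random signs.} The norm $\|a\|_{(j)}:=\sup|a|+2^{-j}\Lip(a)$ is submultiplicative. A combination of the $\chi_{j,W}$ of one level with coefficients in $[-1,1]$ has norm at most $2$. Fix a positive integer $n_0\ge4K_08^k$. With independent symmetric signs $\sigma_{i,W}$, define
$$U_i:=\frac{A_i}8\sum_W\sigma_{i,W}\chi_{j_i,W}\quad(i\ge2),\qquad
U_1:=\sum_W\frac{c_W}{n_0}\Big(\prod_{i\ge2}\frac{8\sigma_{i,W^{(i)}}}{A_i}\Big)\chi_{j_1,W}.$$
Then $\IE\prod_iU_i(t_i)=F_{\mathbf j}(t)/n_0$. Moreover, $\|U_1\|_{(j_1)}\le A_1/8$ and $\|U_i\|_{(j_i)}\le A_i/4$.

{\sc Exponentiation.} Let $\varrho$ be an independent random integer with $\IP(\varrho=p)=1/((\mathrm e-1)p!)$ for $p\ge1$. Let $(\tilde U_1,\dots,\tilde U_k)$ be the coordinatewise product of $\varrho$ independent copies of $(U_1,\dots,U_k)$, with the first coordinate multiplied by $\mathrm e-1<2$. Then $\|\tilde U_i\|_{(j_i)}\le A_i/4$, and the exponential series gives
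$$\exp(F_{\mathbf j}(t)/n_0)=1+\IE\prod_i\tilde U_i(t_i).$$
Let $(\sigma'_1,\dots,\sigma'_k)$ be independent of everything else and uniform on the sign vectors with product one. The product over any proper nonempty subset of these signs has mean zero. Therefore
$$\exp(F_{\mathbf j}(t)/n_0)=\IE\prod_i\big(1+\sigma_i'\tilde U_i(t_i)\big).$$
The logarithmic series shows that $\|\log(1+\sigma'_i\tilde U_i)\|_{(j_i)}\le A_i$. Let $(\xi_{\mathbf j,i})_{i\le k}$ be the sum of $n_0$ independent copies of the vector of these logarithms. Then
$$\exp F_{\mathbf j}(t)=\IE\exp\sum_i\xi_{\mathbf j,i}(t_i),\qquad\|\xi_{\mathbf j,i}\|_{(j_i)}\le n_0A_i(\mathbf j).$$

{\sc Summation.} Take these vectors independent for different $\mathbf j$, and put $\xi_i:=\sum_{\mathbf j}\xi_{\mathbf j,i}$. By \eqref{eq:amplitudes}, the series converges absolutely and uniformly, and all partial sums are bounded by $K$. The claimed identity follows by dominated convergence. Finally, \eqref{eq:amplitudes} and $k\ge2$ give
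$$|\xi_i(s)-\xi_i(t)|\le K\sum_{j\ge0}2^{-j/k}\min(1,2^j|s-t|)\le K|s-t|^{1/k}.$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
{\sc Sufficiency.} Let $\theta$ be of potential type and $\beta d\le1$. For each nonempty $S$ contained in some $B_e$, we write
$$\exp G_S(t_S)=\IE\exp\sum_{e\in S}\xi_{S,e}(t_e),$$
with functions $\xi_{S,e}$ whose supremum norms and $\beta$-H\"older constants on $[0,1]$ are bounded in terms of $D,M,L$. There are three cases.
\begin{enumerate}
\item If $|S|=1$, take $G_S$ itself.
\item If $2\le|S|\le d$, extend $G_S$ linearly to $[1,2]$ and apply Lemma \ref{lem:key} to $G_S(2\,\cdot)$. This suffices because $1/|S|\ge\beta$ and $|S|\le D$.
\item If $|S|\ge2$ and $|S|>d$, then $G_S$ is constant on $[0,1]$. Apply Lemma \ref{lem:key} to $G(t)=G_S(0)(1-t)$, and evaluate the resulting functions at $\Ind(t_e=2)$. This gives functions that are constant on $[0,1]$.
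\end{enumerate}
Take the families independent for different $S$. Then \eqref{eq:gibbs} equals $\IE\prod_eF_e(t_e)$ with $F_e:=\alpha_e\exp\sum_{S\ni e}\xi_{S,e}$. Each link lies in at most $D2^D$ of the sets $S$. So $\log F_e$ is bounded and $\beta$-H\"older, with constants that depend only on $D,M,L$. The function $t\mapsto\log\int_{[t,2]}F_e\,d\nu$ is bounded and Lipschitz on $[0,1]$, because of the atom at $2$. Lemma \ref{lem:mix} now gives the claim.

{\sc Necessity of a potential.} Suppose that $c^T\theta(t_0)\ne0$ for some curl $c$. By continuity we may take $t_0\in(0,1)$. Keep $n$ fixed, form the doublets for $c$, and let $Y_J:=\sum_{i\le m}\phi(u_i,v_i)$ with $\cJ=\{1,\dots,J\}$.

Under $P_{0,\alpha'}$ we have $\gamma\equiv1$. Lemmas \ref{lem:cond} and \ref{lem:kernel}(a), together with \eqref{eq:bessel} and $m\le l_n$, show that $\IE Y_J\to0$ as $J\to\infty$, uniformly over $\alpha'\in\cA_0(L')$. The same then holds under every $\beta$-latent law.

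Under $P_{\theta,\alpha}$, write $\gamma^{\Ind(u<v)}=1+(\gamma-1)\Ind(u<v)$ and use both parts of Lemma \ref{lem:kernel}. This gives
$$\IE(\phi(u_i,v_i)\,|\,\cG)=\frac1{9J}\sum_{j\le J}\int(\Pi_ja_i)\,b_i\,(\gamma-1)+O(h+J^{-1/2}).$$
As $h\to0$, the function $\gamma-1$ tends uniformly to a nonzero constant. Fix $h$ small. Then, for all large $J$, the right-hand side has a fixed sign and is bounded away from zero. Also $\IP(m\ge1)>0$, because the state of a square with curl $c$ is reachable. So $\IE Y_J\not\to0$, and $P_{\theta,\alpha}$ is not $\beta$-latent.

{\sc Necessity of $\beta d\le1$.} Let $\theta$ be of potential type and $\beta d>1$, so that $\beta>0$ and $d\ge2$. Suppose that $P_{\theta,\alpha}$ is $\beta$-latent. Choose $S$ with $|S|=d$ and $t\in(0,1)$ with $\Gamma_S(t)\ne0$. Set $t_e=2$ for all $e\notin S$. As functions of $(t_e)_{e\in S}\in[0,1]^S$, the density from Lemma \ref{lem:gibbs} and the density of the mixture are both continuous. So they agree everywhere. For small $\delta>0$ and $y\in\{0,1\}^S$, let
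$$F(y)=\sum_{S'\subseteq S}F_{S'}\prod_{e\in S'}y_e$$
be their common value at $t_e=t+\delta y_e$. The coefficient $F_\emptyset>0$ does not depend on $\delta$.

The mixture is an average of products of uniformly bounded and uniformly $\beta$-H\"older functions. Hence $|F_{S'}|\le K'\delta^{\beta|S'|}$, with $K'$ independent of $\delta$. For $0<\varepsilon\le1$, the norm $\|F\|:=\sum_{S'}|F_{S'}|\varepsilon^{-|S'|}$ is submultiplicative on functions on $\{0,1\}^S$. Take $\varepsilon=K''\delta^\beta$ with a large constant $K''$. Then $\|F/F_\emptyset-1\|\le\frac12$ for all small $\delta$, and thus $\|\log(F/F_\emptyset)\|\le1$. So the coefficient of $\prod_{e\in S}y_e$ in $\log F$ is at most $\varepsilon^d=o(\delta)$ in absolute value.

On the other hand, the only term in the logarithm of \eqref{eq:gibbs} that depends on all the $y_e$ is $G_S(t+\delta\max_ey_e)$. Since $\max_ey_e=1-\prod_e(1-y_e)$, the same coefficient has absolute value
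$$|G_S(t+\delta)-G_S(t)|=|\Gamma_S(t)|\delta+o(\delta).$$
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $I:=(t_0-\delta,t_0+\delta]$, where the small constant $\delta$ is chosen below. Call $S\in\cS_n$ isolated if all its links are added in $I$ and no other neighbor of these links is added by time $t_0+\delta$. The links of any set in $\cS_n$ are neighbors of each other, so distinct isolated sets are disjoint.

By (A1), we can select $|\cS_n|/K$ sets that remain disjoint when their neighbors are added to them. In the Poisson construction of Lemma \ref{lem:count}, such a set is isolated if each of its links has one point of height below $\lambda_*$ in $I$, and the enlarged set has no further points up to time $t_0+\delta$. These events are independent and have probability at least $\delta^k/K$. So the number of isolated sets tends to infinity in probability, uniformly in $(\theta,\alpha)$.

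Lemma \ref{lem:gibbs} applies under both the hypothesis and the alternative. Condition on the list of isolated sets and on the times of all other links. Suppose that $G_{S'}\not\equiv0$ and that $S'$ meets an isolated set $S$ without being contained in it. Then all links of $S'\setminus S$ have times beyond $t_0+\delta$, so $T_{S'}$ is fixed by the conditioning. Hence the vectors $(T_e)_{e\in S}$ of the isolated sets are conditionally independent. With respect to the uniform law on $I^S$, each has a density
$$\kappa_S\prod_{e\in S}\frac{\alpha_e(t_e)}{\alpha_e(t_0)}\Big(1+\sum_{\emptyset\ne S'\subseteq S}\big[G_{S'}(t_{S'})-G_{S'}(t_0)\big]+O(\delta^2)\Big),\qquad\kappa_S=1+O(\delta^\beta).$$

We compute the conditional mean of $Y_S:=\prod_{e\in S}\sign(T_e-t_0)$. The term $1$ in the bracket gives a product of $k$ factors of size $O(\delta^\beta)$. The other terms are $O(\delta)$, so in them we may replace the ratios by one, at a cost of $O(\delta^{1+\beta})$. After this, the terms with $S'\ne S$ contribute zero by symmetry. For the remaining term we use $G_S(t)-G_S(t_0)=\Gamma_S(t_0)(t-t_0)+O(\delta^{1+\beta})$. Thus the conditional mean of $Y_S$ is
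$$b_k\Gamma_S(t_0)\delta+O(\delta^{k\beta}+\delta^{1+\beta}),$$
where, for independent uniform variables $U_1,\dots,U_k$ on $[-1,1]$,
$$b_k:=\IE\Big[\max_iU_i\prod_i\sign U_i\Big]=-\int_{-1}^1\Big(-\frac{1-|s|}2\Big)^kds\ne0.$$

Under the hypothesis, $\Gamma_S=0$ because $k\ge2$. Since $k\beta>1$, we can fix $\delta$ such that the remainder is at most $|b_k|\kappa\delta/4$. Reject if the average of $Y_S$ over the isolated sets exceeds $|b_k|\kappa\delta/2$ in absolute value. By Chebyshev's inequality, both error probabilities tend to zero uniformly.
\end{proof}

\end{document}
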